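# Linear speed-up of stigmergic learning by chemotactic cells with turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato and Kobayashi showed that memoryless cells which sense and reshape a common cue can be viewed as a distributed reinforcement learner. They compared such a population with a single smart agent numerically. We make the comparison rigorous for a version of their dynamics in which cells die and are replaced at the entrance, cue modulation saturates at crowded sites, and the cue is initially abundant. For a non-diffusing cue, $N$ cells with learning rate $\alpha$ learn a near-optimal policy on any graph with $n$ vertices in time of order $1+n/(\alpha N)$, up to logarithms and a polynomial in the lifetime, the range of values and the inverse accuracy. The dependence on $n/(\alpha N)$ is sharp. In bounded-degree mazes with an absorbing goal at distance $d$, a suitable lifetime and reward give the time $d^2(1+n/(\alpha N))$, up to logarithms. In some mazes, $n$ cells therefore succeed in polylogarithmic time, whereas $n$ agents with unlimited memory but no communication need time of order $n$. Turnover cannot be dropped: in a maze with narrow shortcuts, removing it raises the time from polylogarithmic to $n-1$. The policy bound persists, with an additive error, under weak diffusion.

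## I. Introduction

Cells can find their way through complex surroundings by following gradients that they create themselves. Amoebae and cancer cells solve artificial mazes in this manner [1], and chemotaxis has been interpreted as the solution of a collective control problem [2]. Kato and Kobayashi [3] extended this interpretation to learning. In their theory the cue concentration encodes a value function, each cell applies a temporal-difference update where it stands, and chemotaxis is the associated policy. They later treated density-dependent rewards as well [4].

One of the two questions raised in Ref. [3] is what a collective of simple agents gains over an individual with a complete internal memory. Their simulations show that the median cell finds the target about as quickly as a smart agent of the same total learning rate, while the fastest cells arrive much earlier. Their convergence theorem is asymptotic. It concerns a deterministic approximation of one coupling, and assumes separated time scales and a density bounded from below. It does not say how performance depends on the number of cells.

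Additional cells need not help, because they all read the same field and may all repeat the same work. For one agent, updates of this kind underlie real-time search and real-time dynamic programming, whose analysis charges every mistake to a decrease of the stored values [5–7]. We use that accounting too. Teams of agents that share marks have long been studied [8–10], but the guarantees we know for general graphs remain at least linear in the number $n$ of vertices, however large the team. For independent random walks and for rotor walks, the speed-up can be only logarithmic in the team size [11,12]. The concurrent Q-learning bound of Ref. [13] also contains a term linear in the number of states that does not decrease with the team size.

Such terms can be removed by central planning [14], or by robots with memory and explicit coordination. With these resources, $N$ robots explore trees of depth $d$ in time $2n/N+O(d^2\log N)$ [15], and general graphs of radius $d$ in time $O(d)$ if $N\ge dn^{1+\epsilon}$ [16]. The algorithm of Ref. [16] releases robots from the root in successive waves, and is the closest precedent for the mechanism studied here.

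In this study, we show that the memoryless local rules of Ref. [3] divide the work by themselves if cells have a finite lifetime and are replaced at the entrance. We assume an initially abundant cue and saturating modulation. We neglect diffusion until Sec. III E, where it is allowed to be weak. For the finite stochastic population on an arbitrary graph, and for both couplings, we bound the learning time by $1+n/(\alpha N)$ times logarithms and a polynomial in the lifetime, value range and inverse accuracy. We then derive a bound for maze solving, prove an exponential advantage over smart agents that do not communicate, and show by example that the speed-up can vanish without turnover.

## II. Model

### A. Environment and optimal behavior

The environment is an undirected graph with vertex set $\mathcal S$, where $n=|\mathcal S|\ge2$. It carries a reward $r:\mathcal S\to\mathbb R$, an entrance distribution $\rho$, and an intrinsic motility $p(s'|s)$ supported on $s$ and its neighbors. We absorb the inverse control weight $\beta$ of Ref. [3] into $r$. For a discount factor $\gamma\in(0,1)$, the objective is

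$$
\mathcal J[\pi]=E\sum_{h\ge0}\gamma^h\Big(r(s_h)-\log\frac{\pi(s_{h+1}|s_h)}{p(s_{h+1}|s_h)}\Big),\qquad s_0\sim\rho .
$$

For $V:\mathcal S\to\mathbb R$, define the Bellman operator and the chemotactic policy by

$$
\mathcal BV(s)=r(s)+\log\sum_{s'}p(s'|s)e^{\gamma V(s')},\qquad
\pi_V(s'|s)=p(s'|s)\,e^{r(s)+\gamma V(s')-\mathcal BV(s)} .
\tag{1}
$$

The operator $\mathcal B$ is monotone, convex, and a $\gamma$-contraction in the maximum norm. Its fixed point $V^*$ is the optimal value, and $\pi^*=\pi_{V^*}$ attains $\mathcal J^*=\max_\pi\mathcal J[\pi]=\sum_s\rho(s)V^*(s)$ [3,17,18].

### B. Cue sensing and modulation

The cue concentration $Z_t$ encodes an estimate $V_t$ of $V^*$. In the *lin-lin coupling* $V_t=Z_t$, and in the *log-exp coupling* $V_t=\log Z_t$. Cells move according to $\pi_t=\pi_{V_t}$.

Let $\mu_t(s)$ be the number of cells at $s$, and let $\alpha\in(0,1]$ be the learning rate of one cell. The cue evolves by

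$$
V_{t+1}=\mathcal M_{a_t}V_t,\qquad a_t(s)=\min\{1,\alpha\mu_t(s)\},
\tag{2}
$$

where, vertex by vertex,

$$
\mathcal M_aV=
\begin{cases}
(1-a)V+a\,\mathcal BV&\text{(lin-lin)},\\
\log\big((1-a)e^{V}+a\,e^{\mathcal BV}\big)&\text{(log-exp)}.
\end{cases}
$$

For $\alpha\le1/N$ these are the updates of Ref. [3] without diffusion. The minimum in Eq. (2) extends them to larger populations: a crowd stops modulating once the local target concentration is reached.

### C. Turnover and initial cue

We treat the discount factor as a survival probability and write $H=1/(1-\gamma)$ for the mean lifetime. There are $N$ cells, with positions $s^i_t$, initially drawn from $\rho$. At each step, independently for each $i$ given the past:

- with probability $\gamma$, cell $i$ moves according to $\pi_t(\cdot|s^i_t)$;
- with probability $1/H$, it dies, and its label passes to a newborn cell at a position drawn from $\rho$.

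We assume that the cue is initially uniform and abundant, and we fix a bound $R$ on the range of values:

$$
V_0\equiv\bar V\ge H\max r,\qquad R\ge\max\{1,\ \bar V-\min V^*\}.
\tag{3}
$$

Since $V^*\ge H\min r$, the number $R$ can be chosen independently of the graph. Adding a constant $C$ to $r$ and $HC$ to $\bar V$ does not change the motion of the cells.

The *life history* of a cell is its sequence of positions from birth to death. Let $P_t$ be its law for a cell born at time $t$ in the interacting population. Let $P^*$ be its law for a cell that follows $\pi^*$. For a time horizon $T\ge1$, we write

$$
\Lambda=\log(2nT),\qquad \Gamma=\Big(1+\frac{n}{\alpha N}\Big)\Lambda .
$$

## III. Results

All statements hold for both couplings. Sections III A–D use the non-diffusing dynamics (2). The proofs are in the Appendices.

### A. Learning time of the population

**Theorem 1.** *Consider the model of Sec. II, with turnover and the initial condition (3). For every environment and all $N$, $\alpha$ and $T$,*

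$$
\frac1T\sum_{t<T}E\big(\mathcal J^*-\mathcal J[\pi_t]\big)\le\frac{128H^2R^2\,\Gamma}{T},
\qquad
\mathrm{KL}(P^*\,\|\,P_T)\le\frac{128HR^2\,\Gamma}{T}.
$$

The first bound concerns the policy stored in the cue. The second concerns what a cell actually does while it and the other cells keep changing the cue. Neither involves a mixing time or a minimal density. When $\alpha N\ge n$, the size of the environment enters only through a logarithm.

The two terms in $\Gamma$ correspond to two budgets. Updates only lower $V_t$, and the total possible decrease is $nR$. Cells at sparsely occupied vertices spend this budget without duplication. Cells in a crowd do duplicate one another's work. However, newborn cells keep retracing crowded routes, so corrections made there are relayed backward. They either reach sparsely occupied vertices or lower the value at the entrance, which can fall by only $R$.

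The dependence on $n/(\alpha N)$ cannot be improved.

**Proposition 1.** *For every $m\ge1$ there is an environment with $n=2m+1$ and $H=R=2$ such that, for all $\alpha$, $N$ and $t\le m/(\alpha N)$,*

$$
\mathcal J^*-\mathcal J[\pi_t]\ge1/50,\qquad \mathrm{KL}(P^*\|P_t)\ge1/200 .
$$

Thus, at this fixed lifetime and value range, the worst-case learning time is governed by the product $\alpha N$. This is consistent with the comparable median performance found in Ref. [3], where $\alpha N$ was held fixed. An individual has $\alpha N\le1$, because it updates one vertex per step, whereas a population keeps gaining until $\alpha N\approx n$.

### B. Maze solving

Let $c\ge2$, and let $d\ge1$ be an integer. We call a connected environment a *$(c,d)$-maze* if the following hold.

- There is a single entrance $s_0$, and a goal $g$ within distance $d$ of it.
- The goal is absorbing: $p(g|g)=1$.
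- If $s\ne g$ and $s'$ is a neighbor of $s$, then $p(s'|s)\ge e^{-c}$.
- The reward is $c$ at $g$ and $0$ elsewhere, and $\bar V=cH$.

The goal gives no signal at a distance. For a simple or lazy random walk on a graph of bounded degree, $c$ can be taken constant.

**Theorem 2.** *In a $(c,d)$-maze with $H\ge28d$, a cell born at any time $t\ge T$ is alive and at the goal $6d$ steps later with probability at least*

$$
1-\frac{6d}{H}-e^{-cd}-\frac{64cH^2\Gamma}{T}.
$$

We say that the population *solves the maze in time $T$* if this success probability is at least $1/2$ for all $t\ge T$. With $H=28d$, this holds as soon as $T\ge640cH^2\Gamma$. The solving time is therefore

$$
O\Big(c\,d^2\Big(1+\frac n{\alpha N}\Big)\log\frac{cdn}{\alpha}\Big).
\tag{4}
$$

For bounded $c$ and $\alpha N\ge n$, this is, up to a logarithm, the time a random walker needs to cross an unbranched corridor of length $d$.

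### C. Comparison with smart agents

Take $k$ complete binary trees of depth $j$. In each tree, choose one leaf as its *door*, uniformly and independently. Join each door by an edge to the root of the next tree, and join the last door to the goal. The first root is the entrance. With the simple random walk away from the goal, this is a $(2,d)$-maze with

$$
d=k(j+1),\qquad n=k(2^{j+1}-1)+1 .
$$

A *smart agent* has unlimited memory, computation and randomness, and knows this construction. In each step it may stay, cross one edge, or return to the entrance. It can recognize a door only by visiting it. The single agent of Ref. [3] is a special case.

**Theorem 3.** *In this random maze:*

*(a) $N$ smart agents, who may plan jointly beforehand but exchange no information during the search, reach the goal within $n/22$ steps with probability at most $N4^{-k}$.*

*(b) $N$ smart agents with unrestricted communication reach the goal within $n/(22N)$ steps with probability at most $4^{-k}$.*

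*(c) If $j=k$, $H=28d$ and $\alpha$ is fixed, then $N$ cells solve the maze in time $O\big((1+n/N)\log^5n\big)$, wherever the doors are.*

For $j=k$ and $N=n$, the probability in (a) tends to zero. The memoryless population is then exponentially faster than the fastest of equally many isolated smart agents. By (b), it is within a polylogarithmic factor of any team of its size in this maze.

### D. The role of turnover

One might expect that death only wastes the progress a cell has made. The following example shows that the speed-up can depend on it.

Take a corridor $1,2,\dots,n$, with $n\ge4$, entrance $1$, goal $n$, and edges of weight $1$. For each $s\ge3$, add a shortcut between $s$ and $\lfloor s/2\rfloor$ of weight $\epsilon=(4Nn^2)^{-2}$. Away from the goal, let $p$ be proportional to the edge weights. This is a $(c,d)$-maze with $c=\log(3/\epsilon)$ and $d=\lceil\log_2n\rceil$. Set $H=28d$.

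**Theorem 4.** *Let $\alpha N\ge n$. With turnover, the population solves this maze in time $O(\log^4N)$. If the cells use the same sensing and modulation rules but never die, then with probability at least $1-1/n$ none reaches the goal before time $n-1$.*

The immortal cells run down the corridor together, because fresh cue always lies just ahead. Newborn cells encounter the depleted beginning of the corridor and eventually take the shortcuts.

### E. A weakly diffusing cue

We now follow each modulation by a diffusion step $\mathcal D$, which replaces the concentration $Z$ by $Z-DLZ$, where $L$ is the graph Laplacian. We also allow the medium to restore the initial value at a rate $\kappa\in[0,1]$:

$$
V_{t+1}=(1-\kappa)\,\mathcal D\mathcal M_{a_t}V_t+\kappa\bar V .
\tag{5}
$$

Restoration is exchange with a reservoir in the lin-lin coupling, and Gompertz regrowth in the log-exp coupling. Assume that $p(s'|s)\ge p_{\min}>0$ for all adjacent $s,s'$. Let $\Delta$ be the maximal degree, and put

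$$
\eta_D=3D\Delta\,e^{\bar V/H-\min r}/p_{\min}.
$$

**Theorem 5.** *Consider Eq. (5) with turnover, the initial condition (3), and $\eta_D\le1$.*

*(a) If $\kappa=0$ and $2H\eta_DT\le1$, then*

$$
\frac1T\sum_{t<T}E\big(\mathcal J^*-\mathcal J[\pi_t]\big)\le576H^2R\,\Gamma\Big(\frac RT+\eta_DHT\Big).
$$

*(b) If $\kappa(\bar V/H-\max r)\ge2\eta_D$, then for all $t_0\ge0$ and $T\ge1$,*

$$
\frac1T\sum_{t=t_0}^{t_0+T-1}E\big(\mathcal J^*-\mathcal J[\pi_t]\big)\le128H^2R\,\Gamma\Big(\frac RT+(\eta_D+\kappa R)H\Big).
$$

Part (a) covers an initial period without restoration, and part (b) holds at all times. When $\alpha N\ge n$ and the other parameters are fixed, the diffusion that these bounds tolerate depends on $n$ only through logarithms.

## IV. Summary and Discussion

We have shown that, with turnover, saturating modulation and an abundant initial cue, the rules of Ref. [3] parallelize on every graph when diffusion is absent or weak. No cell counts its neighbors, remembers its path, or is assigned a region.

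### A. Limitations and extensions

The proofs assume exact sensing of concentrations, and they do not cover strong diffusion or an initially scarce cue. We do not claim that the powers of $H$, $R$ and $d$ are optimal. In planar lattice mazes of radius $d$, where $n=O(d^2)$, Eq. (4) does not improve on depth-first search by one smart agent. The advantage appears when $n\gg d^2$, as in three-dimensional or branching environments.

Theorem 4 uses narrow passages and a large reward contrast. Whether a closed population can achieve linear speed-up in all unweighted mazes remains open.

### B. Advantages of short-lived agents

Reference [3] suggests that distributed computation suits organisms that are cheap to replace, since they can afford to lose some individuals. Theorem 4 gives replacement a computational role as well. Newborn cells revisit decisions that earlier cells have left behind, and their updates carry news of depletion back toward the entrance. The model therefore suggests comparing continuous and simultaneous release of cells in strongly branched mazes.

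## Appendix A: Optimistic fields

Inequalities between functions on $\mathcal S$ are pointwise, and $\|\cdot\|$ is the maximum norm. Measures are row vectors, so $\rho v=\sum_s\rho(s)v(s)$. Let $\mathcal F_t$ be the history of the cells up to time $t$. Note that $V_{t+1}$ is $\mathcal F_t$-measurable.

### a. Elementary properties

Call $V$ *optimistic* if $\mathcal BV\le V$. Iterating $\mathcal B$ then gives $V\ge V^*$. The constant $\bar V$ is optimistic by Eq. (3). Both couplings have the following properties.

**(M1)** The map $\mathcal M_a$ is monotone, and $\gamma C\le\mathcal M_a(V+C)-\mathcal M_aV\le C$ for constants $C\ge0$. Hence it is nonexpansive.

**(M2)** If $V$ is optimistic, then $\mathcal BV\le\mathcal M_aV\le V$. Hence $\mathcal B\mathcal M_aV\le\mathcal BV\le\mathcal M_aV$, so $\mathcal M_aV$ is optimistic.

**(M3)** $e^{\mathcal M_aV}\le(1-a)e^V+ae^{\mathcal BV}$.

For optimistic $V$, define $f_V=1-e^{\mathcal BV-V}$ and

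$$
K_V(s,s')=\gamma\,p(s'|s)\,e^{r(s)+\gamma V(s')-V(s)}=\gamma\big(1-f_V(s)\big)\pi_V(s'|s).
\tag{6}
$$

Our measure of error is

$$
q(V)=\sum_{h\ge0}\rho K_V^hf_V .
$$

It is the probability that a mortal walker following $\pi_V$ is stopped before it dies, if each visit to $s$ stops it with probability $f_V(s)$. Since $f_V+K_V1\le1$, we have $\sum_hK_V^hf_V\le1$.

### b. Two lemmas

**Lemma 1.** *If $V$ is optimistic and $V\le V^*+R$, then*

$$
\rho(V-V^*)\le(R+1)\,q(V),\qquad \mathcal J^*-\mathcal J[\pi_V]\le(HR+1)\,q(V).
$$

*Proof.* Let $\delta=V-\mathcal BV$. Since $\mathcal BV\ge V^*$, we have $0\le\delta\le R$.

Suppose that $0\le v\le C$ and $v\le\delta+\gamma\pi_Vv$. Multiplying by $e^{-\delta}=1-f_V$ and using $\delta e^{-\delta}\le f_V$ gives $v\le(C+1)f_V+K_Vv$. Iteration yields $\rho v\le(C+1)q(V)$.

By convexity, $V^*=\mathcal BV^*\ge\mathcal BV+\gamma\pi_V(V^*-V)$. So $v=V-V^*$ qualifies with $C=R$.

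If $V^\pi$ is the value function of $\pi=\pi_V$, then $v=V-V^\pi$ solves $v=\delta+\gamma\pi_Vv$. It qualifies with $C=HR$, and it dominates $V^*-V^\pi$. ∎

The next lemma shows that a single linear kernel controls both the later motion and the later updates.

**Lemma 2.** *Let $U\le V$ both be optimistic, and put $z=e^{U-V}$ and $\zeta=e^{\mathcal BU-V}$. Then*

$$
K_V(s,s')z(s')\le\gamma\,\pi_U(s'|s)z(s),\qquad \zeta\le1-f_V-K_V(1-z).
$$

*Proof.* Equations (1) and (6) give $K_V(s,s')z(s')^\gamma=\gamma\pi_U(s'|s)\zeta(s)$. The first claim follows from $z\le z^\gamma$ and $\zeta\le z$. For the second, sum over $s'$ and use $z^\gamma\le1-\gamma(1-z)$ and $K_V1=\gamma(1-f_V)$. ∎

## Appendix B: The main estimate

**Proposition 2.** *Let the cells start anywhere and move with turnover according to $\pi_t=\pi_{V_t}$. Let $R\ge1$, and suppose that $V_t$ is optimistic and $V_t\le V^*+R$ for $t\le T$. Suppose also that, for $t<T$, the field $V_{t+1}$ is $\mathcal F_t$-measurable and $\|V_{t+1}-\mathcal M_{a_t}V_t\|\le\eta$. Then*

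$$
\sum_{t<T}E\,q(V_t)\le64H\,\Gamma\,(R+\eta HT).
$$

*Proof.* Put $M=N/H$ and $\ell=8\lceil H\Lambda\rceil\le16H\Lambda$. Since $q\le1$, we may assume $T\ge\max\{\ell,R\}$. In Steps 1–4 we fix $t\le T-\ell$ and condition on $\mathcal F_t$.

**Step 1: a linear comparison problem.** Define $U_0=V_t$ and $U_{k+1}=\mathcal M_{a_{t+k}}U_k$ for $0\le k<\ell$. By (M1) and (M2), the fields $U_k$ are optimistic and nonincreasing, and $\|U_k-V_{t+k}\|\le\eta\ell$. In particular, $\pi_{t+k}\ge e^{-2\eta\ell}\pi_{U_k}$. Set

$$
z_k=e^{U_k-U_0}\in[e^{-R},1],\qquad \zeta_k=e^{\mathcal BU_k-U_0},\qquad u=U_0-U_\ell,
$$

$$
K=e^{-2\eta\ell}K_{V_t},\qquad f=f_{V_t},\qquad \phi=\sum_{h\ge0}K^hf\le1,\qquad G=\sum_{h\ge0}\rho K^h .
$$

Lemma 2 gives

$$
K(s,s')z_k(s')\le\gamma\,\pi_{t+k}(s'|s)z_k(s),\qquad \zeta_k\le1-f-K(1-z_k).
\tag{7}
$$

We regard $\phi$ as the relative decrease of $e^{U}$ that is due. The part not yet made, and the progress in one step, are

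$$
y_k=(\phi-1+z_k)_+,\qquad x_k=y_k-y_{k+1}=\min\{y_k,\ z_k-z_{k+1}\}.
$$

We have $y_0=\phi$ and $y_k\le z_k$, and also $1-z_{k+1}/z_k\le U_k-U_{k+1}$. Therefore

$$
\phi-u\le y_k\le\phi,\qquad x_k\le z_k,\qquad \sum_{k<\ell}x_k\le\phi,\qquad \sum_{k<\ell}\frac{x_k}{z_k}\le u .
\tag{8}
$$

From $\phi=f+K\phi$ and Eq. (7),

$$
\phi-1+z_k\le(z_k-\zeta_k)+K(\phi-1+z_k)\le(z_k-\zeta_k)+Ky_k .
$$

The right side is nonnegative, so it also bounds $y_k$. By (M3), $z_k-z_{k+1}\ge a_{t+k}(z_k-\zeta_k)$. With $b_k=\min\{y_k,z_k-\zeta_k\}$, we obtain

$$
y_k-Ky_k\le b_k,\qquad a_{t+k}\,b_k\le x_k .
\tag{9}
$$

**Step 2: reweighting the cells.** We attach importance weights to the cells, as in off-policy evaluation [19], so that they reproduce the fixed kernel $K$. Let $w^i_0=0$. If cell $i$ is replaced between times $t+k$ and $t+k+1$, let $w^i_{k+1}=1$. If it instead moves from $s$ to $s'$, let

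$$
w^i_{k+1}=w^i_k\,\frac{K(s,s')}{\gamma\,\pi_{t+k}(s'|s)} .
$$

By induction, Eq. (7) and $z_{k+1}\le z_k\le1$ imply

$$
w^i_k\,z_k(s^i_{t+k})\le1,\qquad w^i_{k+1}\,z_k(s^i_{t+k+1})\le1 .
\tag{10}
$$

For every $\mathcal F_{t+k}$-measurable function $\psi\ge0$ on $\mathcal S$,

$$
E\big[w^i_{k+1}\psi(s^i_{t+k+1})\,\big|\,\mathcal F_{t+k}\big]=w^i_k\,(K\psi)(s^i_{t+k})+\rho\psi/H .
\tag{11}
$$

Define the row vector $Y_k(s)=\sum_iw^i_k\mathbf 1\{s^i_{t+k}=s\}$. Then $E[Y_{k+1}|\mathcal F_{t+k}]=Y_kK+M\rho$, and hence $EY_k\le MG$.

**Step 3: a bound on crowding.** We claim that, outside an event of probability at most $1/(2HT)$,

$$
Y_k(s)+Y_{k+1}(s)\le3MG(s)+\frac{24\Lambda}{z_k(s)}\qquad\text{for all }s\text{ and }0\le k<\ell .
\tag{12}
$$

Fix $s$, $1\le k\le\ell$ and $\theta>0$. For $0\le j\le k$, let $\psi_j=\theta K^{k-j}(\cdot,s)$ and

$$
\Pi_j=\prod_i\big(1+w^i_j\psi_j(s^i_{t+j})\big).
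$$

The cells move independently given the past. Hence Eq. (11) gives

$$
E[\Pi_{j+1}|\mathcal F_{t+j}]=\prod_i\big(1+w^i_j\psi_j(s^i_{t+j})+\rho\psi_{j+1}/H\big)\le\Pi_j\,e^{M\rho\psi_{j+1}} .
$$

Since $\Pi_0=1$, we get $E\Pi_k\le e^{\theta MG(s)}$.

On the event $z_{k-1}(s)\ge\theta$, Eq. (10) shows that $\theta w^i_k\le1$ for every cell at $s$. As $1+x\ge2^x$ on $[0,1]$, we have $\Pi_k\ge2^{\theta Y_k(s)}$ on this event. Markov's inequality gives

$$
P\Big(z_{k-1}(s)\ge\theta,\ \ Y_k(s)\log2>MG(s)+4\Lambda/\theta\Big)\le e^{-4\Lambda}.
$$

Apply this to all $s$ and $k$, and to $\theta=2^{-1},\dots,2^{-\lceil R/\log2\rceil}$. There are at most $3R$ such values, and one of them lies in $[z_{k-1}(s)/2,\ z_{k-1}(s)]$. Because $R,H,\ell\le T$, the total exceptional probability is at most

$$
3Rn\ell\,(2nT)^{-4}\le\frac1{2HT}.
$$

Outside the exceptional event, $Y_k(s)\le\frac32MG(s)+12\Lambda/z_{k-1}(s)$ for $1\le k\le\ell$. This implies Eq. (12), since $Y_0=0$ and $z_k\le z_{k-1}$.

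**Step 4: the two budgets.** By Step 2 and Eq. (9),

$$
E[Y_{k+1}y_{k+1}+Y_{k+1}x_k\,|\,\mathcal F_{t+k}]=Y_kKy_k+M\rho y_k\ge Y_ky_k-Y_kb_k+M\rho y_k .
$$

Sum over $k<\ell$. Using Eq. (8) and $EY_\ell y_\ell\le MG\phi$, we find

$$
M\ell\,(\rho\phi-E\rho u)\le MG\phi+E\sum_{k<\ell}(Y_kb_k+Y_{k+1}x_k).
\tag{13}
$$

At a vertex where $\alpha\mu_{t+k}\ge1$, Eq. (9) gives $b_k\le x_k$. At any other vertex, Eq. (10) gives $Y_k\le\mu_{t+k}/z_k$, and Eq. (9) gives $\mu_{t+k}b_k\le x_k/\alpha$. In both cases,

$$
Y_k(s)b_k(s)\le Y_k(s)x_k(s)+\frac{x_k(s)}{\alpha z_k(s)} .
$$

When Eq. (12) holds, Eq. (8) yields

$$
\sum_{k<\ell}(Y_k+Y_{k+1})x_k\le3MG\phi+24\Lambda\sum_su(s).
$$

The left side is always at most $2N\ell$, by Eq. (10) and $x_k\le z_k$. The exceptional event therefore contributes at most $M\ell/T$ to its expectation. Since $1/\alpha+24\Lambda\le25\Lambda/\alpha$, Eq. (13) becomes

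$$
\rho\phi\le E\rho u+\frac{4G\phi}{\ell}+\frac{25\Lambda}{\alpha M\ell}\,E\sum_su(s)+\frac1T .
\tag{14}
$$

Next, $\rho K^h\phi\le\min\{\rho\phi,\gamma^h\}$. Splitting the sum defining $G\phi$ at $h=\ell/8$ gives $G\phi\le(\ell/8)\rho\phi+H/T$. The second term on the right of Eq. (14) is thus at most $\rho\phi/2+1/(2T)$. Moreover,

$$
q(V_t)-\rho\phi\le2\eta\ell\sum_hh\,\rho K_{V_t}^hf=2\eta\ell\sum_{j\ge1}\rho K_{V_t}^j\sum_{h\ge0}K_{V_t}^hf\le2\eta\ell H .
$$

Combining these estimates,

$$
q(V_t)\le2E\rho u+\frac{50\Lambda}{\alpha M\ell}\,E\sum_su(s)+\frac3T+2\eta\ell H .
\tag{15}
$$

**Step 5: summation over time.** For the window starting at $t$, we have $u\le V_t-V_{t+\ell}+\eta\ell$. Telescoping in each residue class modulo $\ell$ shows that the sum of these functions over $0\le t\le T-\ell$ is at most $\ell(R+\eta T)$ at each vertex. Take expectations in Eq. (15), sum over these $t$, and use $q\le1$ at the remaining times:

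$$
\sum_{t<T}E\,q(V_t)\le\ell+3+\Big(2\ell+50H\Lambda\frac n{\alpha N}\Big)(R+\eta T)+2\eta\ell HT .
$$

Since $\ell\le16H\Lambda$ and $H,\Lambda,R\ge1$, the right side is at most $64H\Gamma(R+\eta HT)$. ∎

## Appendix C: Proofs of the results

### a. Proof of Theorem 1

By (M2), the fields $V_t$ are optimistic and nonincreasing. Proposition 2 applies with $\eta=0$, and Lemma 1 gives the first bound. With $v_t=V_t-V^*$, monotonicity also gives

$$
E\rho v_T\le\frac1T\sum_{t<T}E\rho v_t\le\frac{128HR^2\Gamma}{T}.
$$

It remains to show that $\mathrm{KL}(P^*\|P_T)\le E\rho v_T$. By Eq. (1), for every time $t$,

$$
\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_t(\cdot|s)\big)=(\mathcal BV_t-V^*-\gamma\pi^*v_t)(s)\le v_t(s)-\gamma(\pi^*v_{t+1})(s).
\tag{16}
$$

Condition on a given cell being born at time $T$. This does not affect the law of $V_T$. Let $Q$ be the law of the whole system when this cell follows $\pi^*$ and all other rules, including its own cue modulation, are unchanged. Under $Q$, its life history has law $P^*$.

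Let $m_h$ be the $Q$-expectation of $v_{T+h}$ at its position at age $h$, counted as zero if it is dead. The chain rule and Eq. (16) bound the relative entropy of $Q$ with respect to the true law by

$$
\sum_{h\ge0}(m_h-m_{h+1})\le m_0=E\rho v_T .
$$

Passing to the life history cannot increase relative entropy. ∎

### b. Proof of Proposition 1

Take a star whose center is the entrance, with uniform $p$ from the center to $2m$ absorbing leaves. Let $r=-1$ on $m$ bad leaves and $r=0$ elsewhere. Let $\gamma=1/2$ and $\bar V=0$. Then $V^*=-2$ on the bad leaves, $R=2$ is admissible, and the optimal odds of choosing a bad leaf are $e^{-1}$.

On the good leaves, $V_t=0$. On a bad leaf, concavity of the logarithm shows that, for both couplings,

$$
V_t-V_{t+1}\le a_t(V_t-\mathcal BV_t)=a_t(1+V_t/2)\le\alpha\mu_t .
$$

The average of $V_t$ over the bad leaves is therefore at least $-\alpha Nt/m\ge-1$. By Jensen's inequality, the odds of a bad leaf under $\pi_t$ are at least $e^{-1/2}$. The probability of choosing a bad leaf thus exceeds the optimal one by more than $1/10$.

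Here $\mathcal J^*-\mathcal J[\pi_t]$ equals $\mathrm{KL}(\pi_t\|\pi^*)$ at the center. Pinsker's inequality bounds it below by $2(1/10)^2$. A cell survives its first step with probability $1/2$, so the same inequality gives $\mathrm{KL}(P^*\|P_t)\ge2(1/20)^2$. ∎

### c. Proof of Theorem 2

Shift the reward so that $r(g)=0$, $r=-c$ elsewhere, and $\bar V=0$. Then $V_t(g)=0$ for all $t$, and we may take $R=cH$. For $s\ne g$ and any neighbor $s'$, Eq. (1) and $V^*\le0$ give $V^*(s)\ge-2c+V^*(s')$. Hence

$$
-2c\,\mathrm{dist}(s,g)\le V^*(s)\le V_t(s)\le0 .
\tag{17}
$$

Fix $\tau<T$, and write $V=V_\tau$, $K=K_V$ and $k=6d$. Since $1-K1\le f_V+1/H$,

$$
\rho K^k1=1-\sum_{h<k}\rho K^h(1-K1)\ge1-q(V)-k/H .
$$

A path $s_0,\dots,s_k$ of positive weight that does not end at $g$ never visits $g$. It stays within distance $7d$ of $g$. By Eqs. (6) and (17), its $K$-weight divided by its $p$-probability is at most

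$$
\exp\Big(-ck-V(s_0)-\frac1H\sum_{h=1}^{k-1}V(s_h)\Big)\le\exp\Big(-6cd+2cd+\frac{84cd^2}{H}\Big)\le e^{-cd}.
$$

Consequently,

$$
K^k(s_0,g)\ge1-q(V_\tau)-6d/H-e^{-cd}.
\tag{18}
$$

Now take a cell born at time $t\ge T$. Give it weight $1$ at birth, update the weight with the kernel $K$ as in Step 2 of Appendix B, and set it to zero at death. Given the past at its birth, its expected weight on the event of being at $g$ at age $k$ is $K^k(s_0,g)$.

By Lemma 2 and the monotonicity of the fields, its weight at age $h$, multiplied by $e^{V_{t+h}-V_\tau}$ at its position, never exceeds $1$. At $g$, its weight is therefore at most $1$. So its conditional probability of success is at least the right side of Eq. (18). Average over $\tau<T$, take expectations, and apply Proposition 2 with $\eta=0$. ∎

### d. Proof of Theorem 3

Put $m=2^j$. Consider either one isolated agent or a communicating team, and fix all its random choices. List the leaves in order of first visit, breaking ties by agent label. Let $X_i$ be the number of leaves of tree $i$ listed up to and including its door. We may assume that the search is eventually completed, by continuing it exhaustively after the deadline.

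Given the earlier doors, the order in which the leaves of tree $i$ are inspected is fixed until its door is found. Thus $X_1,\dots,X_k$ are independent and uniform on $\{1,\dots,m\}$. Since $n\le2km$, the number $x=n/22$ is at most $km/(4e)$. Therefore

$$
P\Big(\sum_iX_i\le x\Big)\le\binom{\lfloor x\rfloor}{k}m^{-k}\le\Big(\frac{ex}{km}\Big)^k\le4^{-k}.
$$

One agent visits at most one leaf per step, so a union bound over the agents proves (a). A team visits at most $N$ leaves per step, which proves (b). Part (c) is Eq. (4) with $c=2$ and $d=O(\log^2n)$. ∎

### e. Proof of Theorem 4

Here $c$ and $d$ are $O(\log N)$, and $\Gamma\le2\log(2nT)$. The first assertion follows from the condition $T\ge640cH^2\Gamma$.

For the second, shift the reward as in the proof of Theorem 2. Suppose that all cells were at vertex $\tau+1$ at each time $\tau\le t$, where $t\le n-2$. Since $\alpha N\ge1$, every vertex they have left received a full update. So $V_t\le-c$ on $\{1,\dots,t\}$ and $V_t=0$ elsewhere.

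Each vertex has at most three shortcuts, and $\gamma\ge1/2$. A given cell therefore fails to step to $t+2$ with probability at most

$$
e^{-\gamma c}+3\epsilon\le4\sqrt\epsilon=\frac1{Nn^2}.
$$

A union bound over the $N$ cells and fewer than $n$ steps completes the proof. ∎

### f. Proof of Theorem 5

Put $\sigma=\bar V/H-\min r-\log p_{\min}\ge0$, so that $\eta_D=3D\Delta e^\sigma$ and $D\Delta\le1/3$. Diffusion is then an averaging of concentrations, and $V_t\le\bar V$ for all $t$.

If $V\le\bar V$ is optimistic and $s,s'$ are adjacent, then

$$
V(s)\ge r(s)+\log p_{\min}+\gamma V(s')\ge V(s')-\sigma .
$$

Moreover, if adjacent values of a field $V$ differ by at most $\sigma+1$, then

$$
\|\mathcal DV-V\|\le\eta_D .
\tag{19}
$$

Indeed, in the lin-lin coupling the change is at most $D\Delta(\sigma+1)$. In the log-exp coupling, the concentration is multiplied by a factor between $1-D\Delta$ and $1+D\Delta e^{\sigma+1}$.

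*(a)* Let $\tilde V_0=\bar V$ and $\tilde V_{t+1}=\mathcal M_{a_t}\tilde V_t$, driven by the same cells. These fields are optimistic. We claim that $\|V_t-\tilde V_t\|\le\eta_Dt\le1/2$ for $t\le T$. If this holds at time $t$, then (M1) shows that adjacent values of $\mathcal M_{a_t}V_t$ differ by at most $\sigma+1$. Equation (19) then gives the claim at time $t+1$.

It follows that $\mathcal BV_t\le V_t+2\eta_DT$. Hence $\hat V_t=V_t+2H\eta_DT$ is optimistic. It is at most $V^*+R+1$, and it defines the same policy as $V_t$. By (M1),

$$
\|\hat V_{t+1}-\mathcal M_{a_t}\hat V_t\|\le\eta_D+2\eta_DT\le3\eta_DT .
$$

Apply Proposition 2 and Lemma 1 to $\hat V_t$, with $R+1$ in place of $R$ and $\eta=3\eta_DT$.

*(b)* We show by induction that $V_t$ is optimistic. If it is, then so is $V'=\mathcal M_{a_t}V_t$. By Eq. (19), $V''=\mathcal DV'$ satisfies $\mathcal BV''\le V''+2\eta_D$. Convexity of $\mathcal B$ gives

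$$
\mathcal BV_{t+1}\le(1-\kappa)\mathcal BV''+\kappa\,\mathcal B\bar V\le V_{t+1}+2\eta_D-\kappa(\bar V/H-\max r)\le V_{t+1}.
$$

Also, $\|V_{t+1}-V'\|\le\eta_D+\kappa R$. Apply Proposition 2 from time $t_0$, conditionally on $\mathcal F_{t_0}$, and then Lemma 1. ∎
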